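# Generalizing Voting Rules So That Voters Always Have a Sincere Best Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delemazure and Peters (2024) generalize Instant Runoff Voting (IRV) to weak orders. They observe that their rule, Approval-IRV, reduces the need for insincere voting but does not remove it. We show that it can be removed, and not only for IRV. With at least three candidates, *every* ranking-based voting rule has a *sincere* generalization to weak orders: a voter who knows the other ballots always has a best response that only adds indifferences to her true preferences. Our generalization has *influence* at most 2, meaning that $t$ ballots with indifferences can only elect a candidate whom the original rule elects after at most $2t$ ballots are changed.

For IRV, we determine what sincerity costs, without restricting the class of generalizations. If the number of candidates is unrestricted, the bound $2t$ is optimal for every $t$. Every sincere generalization fails indifference monotonicity. If its influence is bounded, it also fails independence of clones and is NP-hard to compute.

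By comparison, the influence of Approval-IRV grows at least linearly with the number of candidates. The axioms that characterize it among elimination scoring rules do not require this. We give a generalization of IRV with influence 1 that is independent of clones and respects cohesive majorities.

## 1 Introduction

Under Instant Runoff Voting (IRV), voters rank the candidates, and the candidate with the fewest first places is removed until one is left. As under every reasonable ranking-based rule, voters can sometimes gain by misreporting their preferences (Gibbard, 1973; Satterthwaite, 1975).

Delemazure and Peters (2024) propose letting voters rank candidates equally. Their rule, Approval-IRV, gives a full point to each of a voter's best remaining candidates. One of their arguments is strategic: a voter can support a compromise candidate without ranking him above her favorite. However, insincere votes can still be necessary. Consider this election.

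$$7: a\succ b\succ c\qquad 2: a\succ\{b,c\}\qquad 5: b\succ c\succ a\qquad 6: c\succ a\succ b \tag{1}$$

Approval-IRV eliminates $b$ and elects $c$. If the two voters who only like $a$ pretend that $b$ is their first choice, then $c$ is eliminated and $a$ wins.

Can some other generalization of IRV avoid this? Call a rule *sincere* if, whatever the other ballots are, a voter can get her best attainable outcome by merging neighboring ranks of her true preferences. She may still act strategically, but she never has to report a strict preference that she does not hold.

There is an unsatisfactory way to achieve sincerity: as soon as one ballot contains an indifference, discard all strict rankings and run approval voting on the top choices of the other ballots. So we must also ask how much weight ballots with indifferences receive. We say that a generalization has *influence* at most $K$ if $t$ such ballots can only elect a candidate whom the original rule elects after at most $Kt$ ballots are changed. Influence 1 means that the voters who used indifferences could have obtained the same result with rankings.

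**Prior discussion in the literature.** Sincere best responses are a classic theme for approval voting (Brams and Fishburn, 1978; Endriss, 2013), and Dowding and van Hees (2008) argue that sincere manipulation is unobjectionable. The weaker demand that a voter never needs to demote her favorite is studied by Small (2010). On the `election-methods` mailing list, Kevin Venzke's "tied at the top" idea was used to make particular pairwise methods meet that demand through a special treatment of equal ranks. We know of no earlier construction that works for every rule.

Closest to our notion of influence is the work of Berker et al. (2026). They keep ballots linear and ask how many copies of a truthful ballot are needed to match a lie. For runoff rules, this number grows with the size of the electorate. We show that a different ballot format makes a constant amount of extra weight sufficient.

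Our construction combines familiar ingredients: the margin of victory (Xia, 2012), choosing the candidate closest to winning as in distance rationalization (Elkind et al., 2015), and letting the rule strategize for the voter as in declared-strategy voting (Cranor, 1996).

**Our results.** Our first result applies to all ranking-based rules.

**Theorem 3.3.** *With at least three candidates, every ranking-based rule has a sincere generalization with influence at most 2.*

For IRV, this generalization respects cohesive majorities and is approval voting on approval ballots. Our second result shows that its influence is optimal. The proof uses a number of candidates that grows with $t$.

**Theorem 4.1.** *For every sincere generalization of IRV and every $t\ge1$, some profile with exactly $t$ non-linear ballots has a winner whom IRV cannot elect with fewer than $2t$ changes.*

The other shortcomings of our rule are also unavoidable. No sincere generalization of IRV is indifference monotonic (Proposition 4.4). If its influence is bounded, it fails independence of clones (Theorem 4.3) and is NP-hard to compute (Theorem 4.5). Unlike the characterizations of Delemazure and Peters, these results cover all voting rules. They assume neither an elimination structure nor anonymity or neutrality.

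Delemazure and Peters also raise the objection that Approval-IRV seems to give some voters more votes than others. Measured by influence, it does: with an odd number $m\ge3$ of candidates, its influence is at least $(m-1)/4$ (Proposition 5.1). They further ask whether a natural rule outside their class satisfies the two axioms of their main characterization. We give one, Abstain-IRV, that also avoids the objection.

**Theorem 5.2.** *Abstain-IRV generalizes IRV, has influence 1, is independent of clones, and respects cohesive majorities.*

| | Approval-IRV | Abstain-IRV | Deficit-IRV |
|---|---|---|---|
| Sincerity | ✗ | ✗ | ✓ |
| Influence | $\Omega(m)$ | 1 | 2 |
| Independence of clones | ✓ | ✓ | ✗ |
| Respecting cohesive majorities | ✓ | ✓ | ✓ |
| Indifference monotonicity | ✓ | ✗ | ✗ |

*Table 1. Three generalizations of IRV. Deficit-IRV is the rule from Theorem 3.3. The check marks for Approval-IRV are due to Delemazure and Peters.*

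## 2 Preliminaries

Let $C$ be a set of $m$ candidates and $N$ a set of $n$ voters. Both may vary.

**Weak orders.** A *ballot* is a weak order on $C$, and a *profile* $P$ gives each voter $i$ a ballot $\succcurlyeq_i$. For $R\subseteq C$, let $\mathrm{top}_i(R)$ be the set of $i$'s best candidates in $R$, and let $\mathrm{top}_i=\mathrm{top}_i(C)$. For $\emptyset\ne A\subsetneq C$, the *approval ballot* $[A]$ has the two indifference classes $A\succ C\setminus A$. We write $[a]$ for $[\{a\}]$. If $m\ge3$, no approval ballot is a linear order. When we list only the beginning of a linear ballot, the remaining candidates follow in any order.

**Voting rules.** A *ranking-based rule* $f$ maps each profile of linear orders to a non-empty set of winners. A *generalization* of $f$ is a rule $F$ defined on all profiles that agrees with $f$ on linear profiles. Given a *priority order* $\pi$ on $C$, we write $F^\pi(P)$ for the first member of $F(P)$ in $\pi$.

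A candidate is an IRV winner if he survives for some way of choosing among lowest-scoring candidates. If more than half of the voters rank a set $Z$ above all other candidates, then all IRV winners lie in $Z$, because the last remaining member of $Z$ holds a majority. The case $|Z|=1$ is the *majority criterion*.

**Influence.** Let $t(P)$ be the number of non-linear ballots in $P$. For profiles on the same voters and candidates, let $\delta(P,Q)$ be the number of voters whose ballots differ. Define

$$d(c,P)=\min\{\delta(P,Q): Q\text{ is linear and }c\in f(Q)\},$$

with $\min\emptyset=\infty$. Every non-linear ballot has to be changed, so $d(c,P)\ge t(P)$. A generalization $F$ has *influence at most $K$* if $d(c,P)\le K\cdot t(P)$ for all $P$ and all $c\in F(P)$. Its influence is *bounded* if this holds for some constant $K$.

**Axioms.** We use three axioms as defined by Delemazure and Peters (2024).

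- A set $X\subseteq C$ is a *clone set* if every voter ranks each $c\notin X$ above all of $X$, below all of $X$, or equal to all of $X$. Let $\hat P$ be obtained by deleting all members of $X$ but one, $\hat x$. A rule is *independent of clones* (Tideman, 1987) if $F(P)$ and $F(\hat P)$ always agree outside $X$, and $\hat x\in F(\hat P)$ exactly when $F(P)$ meets $X$.
- A rule *respects cohesive majorities* if $F(P)\subseteq\bigcup_{i\in S}\mathrm{top}_i$ whenever $|S|>n/2$ and $\bigcap_{i\in S}\mathrm{top}_i\neq\emptyset$.
- A *$c$-hover* merges a singleton class $\{c\}$ with the class directly above it. A rule is *indifference monotonic* if a winner $c$ remains a winner when $c$-hovers are applied to some ballots.

## 3 Sincere voting: Generalizing an arbitrary rule

### 3.1 Sincerity

Suppose a voter's true preferences are a weak order $\succcurlyeq$. A ballot $\succcurlyeq'$ is *sincere* for her if $a\succcurlyeq b$ implies $a\succcurlyeq' b$. We do not count the completely indifferent ballot as sincere unless she is in fact completely indifferent.

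**Definition 3.1.** A rule $F$ is *sincere* if for every priority order $\pi$, profile $P$, voter $i$, and weak order $\succcurlyeq$, there is a ballot $B$ that is sincere for $\succcurlyeq$ with $F^\pi(P_{-i},B)\succcurlyeq F^\pi(P)$.

Here $i$'s ballot in $P$ is arbitrary, so it may be her best manipulation. The ballot $B$ may depend on the other ballots.

**Lemma 3.2.** *A rule $F$ is sincere if and only if the following holds for all $\pi$, $P$, and $\emptyset\ne A\subsetneq C$. If $F^\pi(P)\in A$ and some voters switch to the ballot $[A]$, then the new winner under $\pi$ lies in $A$.*

*Proof.* If $F$ is sincere, apply the definition to one voter at a time, with true preferences $[A]$. The only sincere ballot for these preferences is $[A]$ itself.

Conversely, given $\succcurlyeq$, let $A=\{c: c\succcurlyeq F^\pi(P)\}$. If $A=C$, the truthful ballot will do. Otherwise $[A]$ is sincere and yields a winner in $A$. ∎

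Thus a group of voters with identical preferences never needs to lie either.

### 3.2 The deficit rule

Fix a ranking-based rule $f$ and let $m\ge 3$. We give each voter a *menu* of linear orders. An approval ballot authorizes the rule to vote in any way on the voter's behalf, so its menu contains all linear orders. The menu of any other ballot contains the linear orders obtained by breaking its ties. In particular, a linear ballot has only itself on its menu.

To evaluate a candidate $c$, let $S_c=\{i: c\in\mathrm{top}_i\}$. The voters in $S_c$ first choose from their menus so as to help $c$. The other voters then choose from theirs so as to hurt him. The *deficit* of $c$ is his resulting distance from victory:

$$D(c,P)=\min_{(Q_i)_{i\in S_c}}\ \max_{(Q_i)_{i\notin S_c}}\ d(c,Q).$$

Let $s(c,P)$ be the number of voters in $S_c$ whose ballots are not linear. The rule *Deficit-$f$* takes the candidates with the smallest deficit, and among them selects those with the largest $s(c,P)$.

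For example, take $f$ to be IRV in election (1). If the two approval voters choose rankings with $b$ first, then $a$ is the only IRV winner. So $a$ has deficit 0, while $b$ and $c$ have positive deficits. Deficit-IRV elects $a$, and the two voters need not lie.

**Theorem 3.3.** *For $m\ge3$ and every ranking-based rule $f$, Deficit-$f$ is a sincere generalization of $f$ with influence at most 2. Moreover:*

1. *If $f$ satisfies the majority criterion, then Deficit-$f$ respects cohesive majorities.*
2. *If $f$ is anonymous and neutral, then so is Deficit-$f$, and it coincides with approval voting on profiles of approval ballots.*

*Proof.* Write $F$ for Deficit-$f$. On a linear profile, $D(c,P)=d(c,P)$ and $s(c,P)=0$. The deficit is zero exactly for the members of $f(P)$, so $F(P)=f(P)$.

*Sincerity.* Let $P'$ arise from $P$ when voter $i$ switches to $[A]$. Her new menu contains her old one.

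Let $c\in A$. Take an optimal choice of the minimizing voters in $P$. If $i$ is not among them, add any ranking from her old menu. This choice is available to the minimizing voters in $P'$, and every profile that can result from it was already available to the maximizing voters in $P$. Hence $D(c,P')\le D(c,P)$. Also $s(c,P')\ge s(c,P)$, since $[A]$ is not linear.

Let $c\notin A$. Take an optimal choice of the minimizing voters in $P'$. If $i$ is a minimizing voter in $P$, add any ranking from her old menu. This choice is available to the minimizing voters in $P$, and every profile that can result from it is available to the maximizing voters in $P'$. Hence $D(c,P')\ge D(c,P)$. Also $s(c,P')\le s(c,P)$.

Now $F^\pi$ picks the best candidate according to deficit, then $s$, then $\pi$. If $F^\pi(P)\in A$, this candidate is still ahead of every candidate outside $A$ in $P'$. So $F^\pi(P')\in A$. Repeating this for several voters gives the condition of Lemma 3.2.

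*Influence.* Let $t=t(P)$. Choose any profile $Q^0$ from the menus, and let $w\in f(Q^0)$. Any two choices from the menus differ in at most $t$ ballots, so $D(w,P)\le t$. Hence each $c\in F(P)$ has deficit at most $t$, and some choice $Q$ from the menus has $d(c,Q)\le t$. Since $\delta(P,Q)=t$, we get $d(c,P)\le 2t$.

*Part 1.* Let $S$ be a majority with $c\in\mathrm{top}_i$ for all $i\in S$. Each member of $S$ has a ranking with $c$ first on her menu, so $D(c,P)=0$. Suppose $x$ is not a top choice of any member of $S$. Then all of them are maximizing voters for $x$, and they can put $c$ first. So $D(x,P)\ge1$ and $x$ loses.

*Part 2.* The construction treats voters and candidates symmetrically. On a profile of approval ballots, the deficit of $c$ therefore depends only on $|S_c|$. As shown above, it does not increase when a voter joins $S_c$. Since also $s(c,P)=|S_c|$, the winners are the most approved candidates. ∎

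For $m=2$ we let Deficit-IRV be majority rule, which is sincere, has influence 1, and respects cohesive majorities.

IRV is valued for its resistance to coalitions (see Durand et al., 2026), and the influence bound preserves part of it. If every loser in a linear profile needs more than $2t$ changes to win under $f$, then no $t$ voters can make one of them win under Deficit-$f$.

## 4 Sincere voting: Unavoidable costs for IRV

For some rules sincerity is free. Plurality is generalized by approving each voter's top class, which is sincere and has influence 1. We now show that IRV is different.

### 4.1 Influence

**Theorem 4.1.** *Let $F$ be a sincere generalization of IRV, defined for all numbers of candidates. For every $t\ge1$ there are a profile $P$ with $t(P)=t$ and a winner $c\in F(P)$ with $d(c,P)\ge2t$.*

The proof uses an election in which $t$ voters can veto any $g$ of the serious candidates, even against $2t-1$ changes. We construct it in Appendix A.1.

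**Lemma 4.2.** *Let $t,g\ge1$. There are a linear profile $H$, a subset $Z$ of its candidates with $|Z|=72tg$, and a linear ballot $\beta_V$ for every $g$-element set $V\subseteq Z$, with the following property. Add to $H$ any $t$ linear ballots and $t$ copies of $\beta_V$, and then replace at most $t-1$ ballots by other linear ballots. All IRV winners of the resulting profile lie in $Z\setminus V$.*

*Proof of Theorem 4.1.* Suppose that $d(c,P)\le 2t-1$ whenever $t(P)=t$ and $c\in F(P)$. Choose $g$ so large that

$$72tg\left(1-\frac1{72t}\right)^g<1, \tag{2}$$

and apply Lemma 4.2. Fix a priority order $\pi$ and add two groups of $t$ voters to $H$. Write $w(B_1,B_2)$ for the winner under $F^\pi$ when the first group votes $B_1$ and the second votes $B_2$.

Suppose one group casts an approval ballot and the other casts $\beta_V$. A linear profile within distance $2t-1$ changes the $t$ approval ballots and at most $t-1$ others. So by Lemma 4.2, for all $A$ and $V$,

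$$w([A],\beta_V)\in Z\setminus V\qquad\text{and}\qquad w(\beta_V,[A])\in Z\setminus V. \tag{3}$$

For $a\in Z$, let $Y_a=\{w([a],\beta_V): V\subseteq Z,\ |V|=g\}$. By (3), $Y_a$ is a subset of $Z$ that lies in no $g$-element subset of $Z$. Hence $|Y_a|>g$.

Draw $g$ members of $Z$ independently and uniformly. They all miss a given $Y_a$ with probability at most $(1-\frac1{72t})^g$. By (2) and the union bound, some $g$-element set $V\subseteq Z$ meets every $Y_a$.

Let $a=w(\beta_V,[V])$. By (3), $a\in Z\setminus V$. When the first group switches to $[a]$, Lemma 3.2 gives

$$w([a],[V])=a\notin V.$$

On the other hand, $V$ meets $Y_a$, so $w([a],\beta_{V'})\in V$ for some $V'$. When the second group switches to $[V]$, Lemma 3.2 gives $w([a],[V])\in V$, a contradiction. ∎

### 4.2 Independence of clones

If we demand both sincerity and independence of clones, a single approval ballot must sometimes outweigh a constant fraction of the electorate.

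**Theorem 4.3.** *Let $F$ be a sincere generalization of IRV that is independent of clones. For every integer $\lambda\ge1$, there is a profile $P$ with 12 candidates, $112\lambda+1$ voters, and $t(P)=1$ such that $d(c,P)\ge\lambda/2$ for some $c\in F(P)$. In particular, the influence of $F$ is unbounded.*

*Proof.* The candidates are $x_j,p_j,y_j,q_j$, with indices modulo 3. For each index $k$, let $L_k$ consist of the following 56 ballots, each completed to a linear order *with $y_k$ last*:

- for each $j$, 8 ballots $p_j\succ p_{j+1}\succ x_{j+1}$;
- for each of the six orders of $x_1,x_2,x_3$, 5 ballots beginning with that order;
- one ballot $q_{k+1}\succ q_{k+2}$ and one ballot $q_{k+2}\succ q_{k+1}$.

Define $L'_k$ in the same way, exchanging $x$ with $y$ and $p$ with $q$. Thus $x_k$ is last throughout $L'_k$.

**Step 1: under IRV, the last two candidates in $L_k+L'_h$ are $x_h$ and $y_k$.** Initially $p_h$ has 8 votes, the other $p_j$ have 9, and each $x_j$ has 10. These candidates are eliminated in four stages.

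1. $p_h$ goes out with 8 votes, which raises $p_{h+1}$ to 17.
2. $p_{h+2}$ goes out with 9 votes, which raises both $p_{h+1}$ and $x_h$ to 18.
3. One of $x_{h+1},x_{h+2}$ goes out with 10 votes, which raises the other to 15 and $x_h$ to 23.
4. The other goes out with 15 votes, which raises $x_h$ to 38.

The $q_j$ and $y_j$ go through the same stages in parallel, with $k$ in place of $h$. This leaves $x_h$ and $y_k$ with 38 votes each, and two candidates with 36 votes in total, who are eliminated next.

All comparisons that we used are strict. So the conclusion also holds for $\lambda$ copies of the profile when fewer than $\lambda/2$ ballots are added or changed.

**Step 2: one approval ballot can stop $y_k$.** Fix $\pi$. Take two groups of $56\lambda$ voters and one extra voter. Let the first group cast $\lambda L_k$, let the second vote $[y_k]$, and let the extra voter rank $y_k$ strictly last. Then $C\setminus\{y_k\}$ is a clone set. Collapsing it gives a linear two-candidate profile in which $y_k$ loses by one vote. So the winner $u_k$ under $F^\pi$ is not $y_k$.

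Let $A$ contain $u_k$ but not $y_k$. If the extra voter switches to $[A]$, then by Lemma 3.2 the winner is still not $y_k$. This remains true for any ballots of the second group: if $y_k$ won, he would still win after that group switched back to $[y_k]$.

Symmetrically, there is a candidate $u'_h\ne x_h$ with the following property. If the second group casts $\lambda L'_h$ and the extra voter approves a set containing $u'_h$ but not $x_h$, then $x_h$ does not win under $F^\pi$.

**Step 3: the same ballot can stop both finalists.** Of the nine pairs $(h,k)$, at most three have $u_k=x_h$ and at most three have $u'_h=y_k$. Choose a pair with neither property. Then $A=C\setminus\{x_h,y_k\}$ contains $u_k$ and $u'_h$. Let $P$ consist of $\lambda L_k$, $\lambda L'_h$, and $[A]$. By Step 2, $c=F^\pi(P)$ is neither $x_h$ nor $y_k$. By Step 1, $d(c,P)\ge\lambda/2$. ∎

### 4.3 Indifference monotonicity

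**Proposition 4.4.** *No sincere generalization of IRV is indifference monotonic, even for three candidates.*

*Proof.* Let $P$ be election (1). If the two approval voters vote $a\succ b\succ c$ instead, IRV elects $c$. Since $P$ is obtained from that profile by $c$-hovers, indifference monotonicity gives $c\in F(P)$.

If the two voters rank $b$ first, $a$ is the only IRV winner. Lemma 3.2 then gives $F^\pi(P)=a$ for every $\pi$. Taking $\pi$ with $c$ first gives a contradiction. ∎

### 4.4 Computation

For fixed $m$, Deficit-IRV can be computed in polynomial time. Only the number of voters of each ballot type who choose each ranking matters, so all choices can be enumerated.

For unbounded $m$, finding a manipulation of IRV is NP-hard (Bartholdi and Orlin, 1991). A sincere rule with bounded influence must solve an approximate version of that problem for the voters.

**Theorem 4.5.** *For every sincere generalization $F$ of IRV with bounded influence, deciding whether $c\in F(P)$ is NP-hard when the number of candidates is part of the input.*

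The proof appears in Appendix A.2.

## 5 One vote per voter: Independence of clones and cohesive majorities

Approval-IRV is not sincere, by Proposition 4.4. Yet it gives ballots with indifferences far more weight than sincerity requires.

**Proposition 5.1.** *For odd $m\ge3$, the influence of Approval-IRV is at least $(m-1)/4$.*

The reason is that one ballot can lift many candidates at once. The proof appears in Appendix A.3.

Among elimination scoring rules, only Approval-IRV is independent of clones and respects cohesive majorities (Delemazure and Peters, 2024). Outside that class, these axioms require no extra weight. The rule *Abstain-IRV* has two phases.

1. *Elimination.* A voter abstains while her best remaining candidates are tied, and otherwise votes for her best remaining candidate. Repeatedly eliminate a candidate with the fewest votes. This gives an order $c_1,\dots,c_m$, where $c_m$ is the survivor. Let $R_j=\{c_j,\dots,c_m\}$.
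2. *Challenges.* Make $c_m$ the incumbent. For $j=m-1,\dots,1$, candidate $c_j$ replaces the incumbent $u$ if more than $n/2$ voters $i$ have both $c_j\in\mathrm{top}_i(R_j)$ and $c_j\succ_i u$.

The winners are the final incumbents over all valid elimination orders. One winner can be found in polynomial time.

**Theorem 5.2.** *Abstain-IRV generalizes IRV, is independent of clones, and respects cohesive majorities. Each of its winners is an IRV winner for some way of breaking the ties in the ballots. In particular, it has influence 1.*

*Proof.* On linear profiles the first phase is IRV. An eliminated candidate has at most $n/2$ votes, so no challenge succeeds.

*Influence.* Let $w=c_j$ win. Break the ties in every ballot in favor of $w$, and otherwise in favor of the candidate eliminated later. For $h<j$, candidate $c_h$ loses every tie within $R_h$. So his IRV score in $R_h$ equals his score in the first phase, while all other scores are at least as high as in the first phase. Hence IRV can eliminate $c_1,\dots,c_{j-1}$ in this order. Then $w$ is either alone or holds a majority.

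*Cohesive majorities.* Let $S$ be a majority whose members all have $c_h\in\mathrm{top}_i$. Suppose the winner $c_j$ is not a top choice of any of them, so all of $S$ strictly prefers $c_h$ to $c_j$. If $h<j$, then $c_j$ was the incumbent when $c_h$ challenged, and he would have been replaced. If $h>j$, then $c_j$ became the incumbent through a majority that ranks him weakly above $c_h$. This majority is disjoint from $S$, which is impossible.

*Clones.* Let $X$ be a clone set, and let $\hat P$ be the profile in which $X$ is collapsed to $\hat x$. Given an elimination order for $P$, let $x^*$ be its last clone. Its *image* is obtained by deleting the other clones and renaming $x^*$ to $\hat x$.

We first show that the images of the valid orders for $P$ are exactly the valid orders for $\hat P$, adapting the argument of Delemazure and Peters for Approval-IRV. In any set of remaining candidates, collapsing the clones leaves the score of each non-clone unchanged. Each clone scores at most as much as $\hat x$, with equality if he is the only remaining clone. So the image of a valid order is valid.

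Conversely, suppose we want to follow a valid order for $\hat P$. Before each step, eliminate lowest-scoring clones for as long as at least two clones remain and one of them has the lowest score. If at most one clone is then left, the two profiles agree up to renaming. Otherwise only non-clones have the lowest score, and the same candidates are lowest in $\hat P$. Either way we can copy the step.

It remains to show that, for an order and its image, the incumbents always agree after collapsing $X$. They do so initially. A challenge by a non-clone or by $x^*$ has the same supporters in both profiles. A challenge by another clone against an incumbent clone makes no difference after collapsing.

So suppose a clone $c_j\ne x^*$ replaces a non-clone $u$, supported by a majority $S$. Every voter in $S$ ranks $x^*$ strictly above $u$ and weakly above all non-clones in $R_j$. There are two cases.

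- If $u$ comes after $x^*$ in the elimination order, then $u$ was already the incumbent when $x^*$ challenged. That challenge would have succeeded, with the support of $S$.
- If $u$ comes before $x^*$, then $u$ became the incumbent through a majority ranking him weakly above $x^*$. This majority would be disjoint from $S$.

Both cases are impossible. ∎

Abstain-IRV fails indifference monotonicity. In the profile

$$8: w\succ a\succ b\qquad 6: a\succ w\succ b\qquad 5: b\succ a\succ w\qquad 2: b\succ w\succ a,$$

the winner is $w$. After $w$-hovers in the last two ballots, $b$ is eliminated first and $a$ wins.

## 6 Conclusion and Future Work

With at least three candidates, allowing indifferences can give voters sincere best responses under any ranking-based rule, with influence at most 2. For IRV, the smallest possible influence is:

- 1 if we require independence of clones and respect for cohesive majorities;
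- 2 if we require sincerity;
- unbounded if we require sincerity together with independence of clones.

Our notion of sincerity assumes that the voter knows the other ballots, and we have not studied voters who are uncertain about them. Our negative results use voters whose true preferences contain indifferences, so they may change if true preferences are always strict.

We leave open the optimal influence of a sincere generalization of IRV for small fixed $m$, and which rules admit a sincere generalization with influence 1. It would also be interesting to know whether a generalization of IRV with bounded influence can satisfy all three axioms of Delemazure and Peters.

## A Delayed Proofs

### A.1 Proof of Lemma 4.2

Let $|Z|=72tg$. For each $g$-element set $V\subseteq Z$, add a *veto candidate* $\sigma_V$, who *blocks* the members of $V$. Let $\Sigma$ be the set of veto candidates, and let $\beta_V$ be any linear ballot with $\sigma_V$ first. Put

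$$\lambda=9t\cdot|Z|!,\qquad M=\lambda\cdot|Z|\cdot|\Sigma|!,\qquad b=\frac M{9t}.$$

Note that $\lambda>4t$ and $b\ge8t$. The profile $H$ has three parts.

1. For each order of $\Sigma$ and each $z\in Z$, there are $\lambda$ ballots that list $\Sigma$ in this order, with $z$ inserted directly after the last candidate blocking him. The rest of $Z$ comes at the bottom. This gives $M$ ballots.
2. There are $M$ ballots ranking $\Sigma$ above $Z$, using each order of $\Sigma$ equally often.
3. There are $b|Z|$ ballots ranking $Z$ above $\Sigma$, using each order of $Z$ equally often.

Suppose $r\ge1$ veto candidates and $\ell\ge1$ members of $Z$ remain. Call a candidate's score in $H$ his *nominal score*. We need two facts.

**(a)** All remaining veto candidates have the same nominal score $h$, and $M/r\le h\le2M/r$.

To see the equality, consider the ballots in part 1 that insert $z$. If $z$ has been eliminated, or if some remaining candidate blocks $z$, each ballot counts for its first remaining veto candidate. Otherwise, permuting the remaining veto candidates maps this collection of ballots to itself. In both cases they receive equal shares, as they do in part 2. The bounds follow from the sizes of parts 1 and 2.

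**(b)** A remaining member of $Z$ has nominal score $b|Z|/\ell$ if a remaining candidate blocks him, and at least $\lambda$ more otherwise.

Indeed, in the first case he receives only ballots from part 3. In the second case he also receives the ballots in part 1 that begin with his blockers followed by him.

Now modify $H$ as in the lemma. Fewer than $3t$ ballots are not unchanged ballots of $H$; call these *extra*. Each actual score is at most $t$ below and at most $3t$ above the nominal score. Since $b|Z|>2M+4t$, the unchanged ballots of part 3 form a majority. So every winner lies in $Z$.

Suppose some IRV count elects $z\in V$. Consider the rounds up to the elimination of $\sigma_V$. Throughout them, $z$ is present and blocked. By (b) and $\lambda>4t$, any member of $Z$ eliminated in these rounds is blocked by a candidate who is still present.

At the first such elimination, if there is one, we have $b-t\le 2M/r+3t$. Hence $r\le4M/b=36t$. These veto candidates block at most $36tg=|Z|/2$ members of $Z$. So at least half of $Z$ is present when $\sigma_V$ is eliminated, and $z$ then has at most $2b+3t<3b$ votes.

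In that round, $\sigma_V$ has at least $h+t-(t-1)=h+1$ votes. His score is lowest, so by (a) every remaining veto candidate holds an extra ballot. Thus $r<3t$ and $h\ge M/(3t)=3b$. So $\sigma_V$ has more votes than $z$, a contradiction. ∎

### A.2 Proof of Theorem 4.5

Let the integer $K\ge1$ bound the influence of $F$. Set Cover is NP-hard to approximate within any constant factor (Bellare et al., 1993). Specifically, given subsets $E_1,\dots,E_r$ of a set $E$ and a number $t\le r$, it is NP-hard to distinguish the case where at most $t$ subsets cover $E$ from the case where every cover uses more than $2Kt$ subsets.

Put $\Delta=Kt$ and $U=200\Delta(r+|E|)$. The candidates are $c$, $y$, the elements of $E$, and a pair $\sigma_j,\tau_j$ for each subset. The profile $P$ has $t$ ballots $[c]$ and the following linear ballots:

- for each $j$, $3U$ ballots $\sigma_j\succ\tau_j\succ y\succ c$;
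- for each $j$, $3U+1$ ballots beginning with $\tau_j$, of which $6\Delta$ read $\tau_j\succ e\succ y\succ c$ for each $e\in E_j$, and the others read $\tau_j\succ\sigma_j\succ y\succ c$;
- for each $e\in E$, $4U$ ballots $e\succ y\succ c$;
- $4U+3\Delta$ ballots $y\succ c$, and $5U$ ballots $c\succ y$.

Consider an IRV count of a linear profile $Q$ with $\delta(P,Q)\le\Delta$. The changed ballots move any score by at most $\Delta$. Below, "about" means within $U/10$.

The first $r$ rounds eliminate one member of each pair. He has about $3U$ votes, and his partner then rises to about $6U$. Let $J$ be the set of $j$ for which $\tau_j$ was eliminated.

Before accounting for changed ballots, $y$ now has $4U+3\Delta$ votes. An element has $4U$ votes if $J$ does not cover it, and at least $4U+6\Delta$ if it does. So round $r+1$ eliminates $y$ if $J$ is a cover, and eliminates an element otherwise. In the first case $c$ rises to about $9U$, and in the second $y$ rises to about $8U$. All other candidates stay below $7U$ from then on. Thus $c$ wins the count exactly when $J$ is a cover.

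Suppose at most $t$ subsets cover $E$. For each $j$ in the cover, let one approval voter rank $\sigma_j$ first instead. Let any remaining approval voters rank $c$ first. Then $\sigma_j$ ties with $\tau_j$ for each such $j$, so $c$ is an IRV winner. Lemma 3.2, with $c$ first in $\pi$, gives $c\in F(P)$.

Conversely, suppose $c\in F(P)$. By the influence bound, $c$ wins some count of some such $Q$, so $J$ is a cover. For each $j\in J$, either a ballot beginning with $\tau_j$ was changed, or $\sigma_j$ holds a changed ballot when $\tau_j$ is eliminated. In the latter case $\sigma_j$ keeps that ballot through round $r$. So each changed ballot accounts for at most two members of $J$, and $|J|\le2Kt$. ∎

### A.3 Proof of Proposition 5.1

Let $m=2r+1$ and $t\ge2$, and let $M$ be an even number much larger than $rt$. The profile $P$ has:

- for each $j\le r$, $M+t-1$ ballots $a_j\succ x$;
- for each $j\le r$, $M$ ballots $b_j\succ a_1\succ\dots\succ a_r\succ x$;
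- $3M/2$ linear ballots with $x$ first;
- $t$ ballots $[\{b_1,\dots,b_r\}]$.

Approval-IRV first eliminates all the $a_j$, and then elects $x$.

Suppose $x$ wins an IRV count of a linear profile $Q$ with $\Delta=\delta(P,Q)<r(t-1)/2$. Assume first that some $a_j$ is present when the first of the $b_j$ is eliminated. Up to errors of order $rt$, the remaining $a_j$ with the smallest index then has $2M$ votes, $x$ has at least $3M/2$, and everyone else has $M$. These two candidates reach the final round, where $x$ loses with $(r+\frac12)M$ votes against $(r+1)M$.

So all the $a_j$ are eliminated before any of the $b_j$. Some $a_j$ had at most $\Delta/r$ of his ballots changed, and so he has at least $M+t-1-\Delta/r$ votes when he is eliminated. At that time, each of $b_1,\dots,b_r$ must hold at least $t-1-\Delta/r$ changed ballots. Hence $\Delta\ge r(t-1)-\Delta$, a contradiction.

Thus $d(x,P)\ge r(t-1)/2$. Letting $t$ grow shows that the influence is at least $r/2=(m-1)/4$. ∎
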